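# Near-Optimal Time–Approximation Trade-Offs for Learning Bayesian Networks with Unshifted Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

The known approximation algorithms for general Bayesian network structure learning need non-negative local scores. Most scores in use are negative, and shifting them can make the guarantee vacuous. We remove this assumption. For arbitrary local scores and unrestricted parent sets, we find a network whose score is within $\varepsilon\Delta$ of the optimum, where $\Delta$ is the total deviation of the optimal local scores from their median. This guarantee is unaffected by a shift, and for negative scores it gives a $(1+\varepsilon)$-approximation of the original score. For every $\varepsilon>0$, the running time on $n$ vertices is $c^n$ with $c<2$, up to polynomial factors. Among algorithms that access the scores by queries, our error is optimal up to an absolute constant factor for every base $c\in(1,2)$. As $\varepsilon\to0$, we show that the optimal base is $2-H(\varepsilon)+O(H(\varepsilon)^{3/2})$, where $H$ is the binary entropy in nats.

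**Keywords:** Bayesian Network Structure Learning, Approximation Algorithms, Exponential-Time Algorithms, Query Complexity.

## 1. Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG) together with one conditional distribution per vertex. In score-based structure learning, each vertex $v$ and candidate parent set $P$ receive a local score $f_v(P)$. The task is to find a DAG with the largest sum of local scores.

This task is NP-hard (Chickering, 1996), and dynamic programming solves it in $2^n$ steps up to polynomial factors (Silander and Myllymäki, 2006). A few approximation algorithms are known. Ziegler (2008) obtains ratio $1/m$ in polynomial time when parent sets have size at most $m$. Kundu, Parviainen and Saurabh (2024) need no bound on the parent sets and obtain any rational ratio $\rho\le1$ in about $2^{\rho n}$ steps. Harviainen, Sommer and Sorge (2026) treat polytrees.

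All of these results concern shifted scores. The usual local scores are negative, and one first adds constants to make the relevant ones non-negative. Kundu et al. point out that this makes their ratios hard to interpret. Their analysis depends on the shift, because it gives the empty parent set to a constant fraction of the vertices. In terms of the original score, doing this to even one vertex can lose an unbounded factor. We know of no earlier algorithm that approximates arbitrary negative scores within any constant factor in time $c^n$ with $c<2$.

We give a guarantee that involves no shift. Let $D^*$ be an optimal DAG with local scores $f_v^*$, and put
$$\Delta=\min_{a\in\mathbb R}\sum_{v}|f_v^*-a|.$$
We find a DAG $D$ with
$$f(D)\ \ge\ f(D^*)-\varepsilon\Delta. \tag{1}$$
If the scores are non-positive, as BIC and BDeu scores of discrete data are, then (1) gives $|f(D)|\le(1+\varepsilon)|f(D^*)|$. It also gives ratio $1-\varepsilon$ simultaneously for all common shifts that make the scores non-negative. Scores of mixed sign are allowed.

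Write $\gamma(\varepsilon)$ for the best exponential base with which (1) can be achieved by querying the scores. We have three results.

First, we show that $\gamma(\varepsilon)\le2(3/4)^{\varepsilon/2}$ for $\varepsilon\le2$, and that $\gamma(\varepsilon)\le1+1/\varepsilon$ for $\varepsilon\ge2$ (Theorem 3). For example, a negative score can be approximated within factor 2 with base $1.733$. It can be approximated within factor 3 with base $1.501$ and polynomial space.

Second, we give an algorithm for small $\varepsilon$ with base $2\exp(-H(\varepsilon)/2+3H(\varepsilon)^{3/2})$ (Theorem 7). Its saving in the base is of order $\varepsilon\log(1/\varepsilon)$. Thus, for small $\varepsilon$, it is exponentially faster than the algorithm of Kundu et al. with ratio $1-\varepsilon$, and it has a stronger guarantee.

Third, we show that $\gamma(\varepsilon)\ge\beta(\varepsilon):=1+\varepsilon^\varepsilon/(1+\varepsilon)^{1+\varepsilon}$ (Theorem 8). Together these bounds give our main result (Theorem 9):
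$$\gamma(\varepsilon)=2-H(\varepsilon)+O\big(H(\varepsilon)^{3/2}\big)\quad\text{as }\varepsilon\to0,\qquad\qquad \gamma(\kappa\varepsilon)\le\beta(\varepsilon)\le\gamma(\varepsilon)\quad\text{for all }\varepsilon>0,$$
where $\kappa$ is an absolute constant.

An example shows how the two kinds of guarantee differ. Take 100 vertices. Suppose that half of the optimal local scores are $-90$, the other half are $-110$, and the worst local score in the input is $-1100$. The optimum is $-10\,000$, and adding 1100 to every local score turns it into $100\,000$. Ratio $0.6$ costs about $1.516^n$ steps and permits a loss of $40\,000$. Here $\Delta=1000$, so in $1.501^n$ steps our algorithm loses at most $2000$.

The closest results outside structure learning are the following. Esmer et al. (2022) show that $\beta(\varepsilon)$ is the optimal base for $(1+\varepsilon)$-approximating the smallest member of a monotone set family given by an oracle. Our lower bound adapts their hidden-set argument. The contribution here lies in the algorithms, which must choose an order in which the cost of each vertex depends on all its predecessors. Bentert et al. (2025) give a $(1+\varepsilon)$-approximation with base below 2 for one such ordering problem, weighted Feedback Arc Set. It is the special case where $-f_v(P)$ is the weight of the arcs entering $v$ from outside $P$, so our algorithms apply to it as well.

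Several of our tools have antecedents. Adding vertices greedily under thresholds is a classical idea for bottleneck ordering (Lawler, 1973). Our way of guessing thresholds resembles one-sided coding of an exponential source (Verdú, 1996). Lemma 4 is a coding argument in the spirit of Paturi et al. (1999). Creating many solutions and then searching a sample of the states is the representation method (Howgrave-Graham and Joux, 2010; Nederlof, 2016). We make it work along a whole path of states by balancing a flow locally (cf. Awerbuch and Leighton, 1993) with multiplicative weights (Arora et al., 2012).

## 2. Preliminaries

### 2.1. Notation

The vertex set is $V$, and $n=|V|$. The parent set of $v$ in a DAG $D$ is $Pa_v^D$. An *order* is a linear order on $V$, and a *prefix* of it is the set of its first $j$ vertices for some $0\le j\le n$. The set of predecessors of $v$ in an order $\pi$ is $\pi_{<v}$. For a vector $s$ and a set $X$, we write $s(X)=\sum_{v\in X}s_v$.

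Let $H(x)=-x\ln x-(1-x)\ln(1-x)$. For fixed $0<x<1/2$, we use the standard estimates
$$\sum_{j\le xm}\binom mj\le e^{H(x)m},\qquad \binom m{\lfloor xm\rfloor}=\Omega\Big(\frac{e^{H(x)m}}{m+1}\Big),\qquad H(\tfrac12\pm x)\le\ln2-2x^2 .$$
In running times, $\varepsilon$ is fixed. We assume that $n$ is large enough in terms of $\varepsilon$, since smaller instances can be solved exactly.

### 2.2. Bayesian Network Structure Learning (BNSL) without Shifting

The score of a DAG is $f(D)=\sum_vf_v(Pa_v^D)$. If several DAGs are optimal, we let $D^*$ be one with the smallest $\Delta$.

> $\varepsilon$-BNSL
> **Input:** Local scores $f_v$, $v\in V$, which are integers of either sign with at most $L$ bits
> **Question:** Find a DAG $D$ with $f(D)\ge f(D^*)-\varepsilon\Delta$.

**Input representation.** Some parent sets may be disallowed, but the empty one is always allowed. A *query* $(v,S)$ with $S\subseteq V\setminus\{v\}$ returns $F_v(S)=\max_{P\subseteq S}f_v(P)$ and a parent set attaining it. If the scores are given as an explicit list, a query takes one scan of that list.

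We define $\gamma(\varepsilon)$ as the infimum of all $c$ such that a randomised algorithm solves $\varepsilon$-BNSL with probability at least $2/3$, using $c^n\,\mathrm{poly}(n,L)$ steps and queries. The function $\gamma$ is non-increasing.

### 2.3. Orders and Closures

An order $\pi$ yields a DAG of score $\sum_vF_v(\pi_{<v})$. It is convenient to turn the scores into small integer costs. Given functions $c_v$, the *cost* of $\pi$ is $\sum_vc_v(\pi_{<v})$.

> $\varepsilon$-ORDER
> **Input:** An integer $0\le\Gamma\le4n^2$, and query access to integer-valued functions $c_v\ge-\Gamma$ on $2^{V\setminus\{v\}}$ such that $c_v(S)\ge c_v(S')$ whenever $S\subseteq S'$
> **Promise:** There are an unknown order $\pi$ and unknown integers $s_v\ge c_v(\pi_{<v})$ with $\sum_v|s_v|\le\Gamma$
> **Question:** Find an order of cost at most $s(V)+\varepsilon\Gamma+n$.

To *guess* a value means to try all possibilities and keep the best solution found.

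**Lemma 1** *If $\varepsilon'$-ORDER can be solved with probability at least $2/3$ in time $c^{n+o(n)}\mathrm{poly}(n)$, then $\gamma(\varepsilon)\le c$ for every $\varepsilon>\varepsilon'$.*

**Proof** Let $a^*$ be a median of the $f_v^*$, so that $\Delta=\sum_v|f_v^*-a^*|$. Let $a_0$ be the largest integer such that some DAG has all its local scores at least $a_0$. We find $a_0$ by binary search. To test a value, we repeatedly append any vertex that can reach this value with parents among the vertices already placed. The test is correct because each $F_v$ is non-decreasing.

We have $a_0\ge\min_vf_v^*\ge a^*-\Delta$ and $na_0\le f(D^*)\le na^*+\Delta$. Hence $|a_0-a^*|\le\Delta$. If $\Delta=0$, the DAG just found is optimal.

Otherwise $1\le\Delta\le2^{L+1}n$. Guess a number $u=2^j$, $j\in\mathbb Z$, with $n^2\le\Delta/u<2n^2$. Guess $a\in a_0+u\mathbb Z$ with $|a-a^*|\le u$; there are $O(n^2)$ candidates. Let $s_v=\lceil(a-f_v^*)/u\rceil$, and guess $\Gamma=\sum_v|s_v|$. Then $\Gamma\le\Delta/u+2n\le4n^2$. Define
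$$c_v(S)=\max\big\{-\Gamma,\ \lceil(a-F_v(S))/u\rceil\big\}.$$
The promise holds for any topological order $\pi$ of $D^*$.

An order of cost $C$ yields a DAG of score at least $na-uC$, while $f(D^*)\le na-u\,s(V)+un$. A solution of $\varepsilon'$-ORDER therefore loses at most
$$u(\varepsilon'\Gamma+2n)\le\Big(\varepsilon'+\frac{2\varepsilon'+2}{n}\Big)\Delta\le\varepsilon\Delta.\qquad\blacksquare$$

In Sections 3 and 4, $\pi$ and $s$ are those of the promise.

Suppose that every vertex $v$ of a set $W$ has a threshold $\theta_v$. Start from a set $U$, and repeatedly add to the current set $S$ a vertex $v\in W\setminus S$ with $c_v(S)\le\theta_v$. We call the final set the *closure* $\mathrm{cl}(U)$. By monotonicity of the costs, the process never leaves a superset of $U$ to which no vertex can be added. This gives the following.

**Observation 2** *The set $\mathrm{cl}(U)$ is the smallest superset of $U$ to which no vertex can be added. In particular, it does not depend on the choices made, and it is monotone in $U$.*

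## 3. A Moderately Exponential-Time Algorithm for Every Error

We cannot afford to abandon any vertex. However, a vertex can be removed from the dynamic programme if we know an upper bound on its cost $s_v$. We then insert it as soon as its cost falls to that bound, and inserting it early never harms another vertex. Rough upper bounds can be guessed for less than one bit per vertex.

The algorithm has constant parameters $0<\alpha\le1$ and $t\ge1$. Let $m=\lfloor\alpha n\rfloor$. Arrange $V$ on a circle. By averaging, one of the $n$ intervals $W$ of length $m$ satisfies $\sum_{v\in W}|s_v|\le\alpha\Gamma$.

**Algorithm 1**

1. Guess this interval $W$ and the integer $G=\sum_{v\in W}\max(s_v,0)$. Put $T=\lceil(1+t)G\rceil$.
2. Repeat the following $\lceil n(1+1/t)^m\rceil$ times.
   - Draw $\theta$ uniformly from the non-negative integer vectors on $W$ with $\theta(W)\le T$. If $\mathrm{cl}(V\setminus W)\ne V$, discard it.
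   - Put $g(\emptyset)=0$. For all non-empty $U\subseteq V\setminus W$, compute
   $$g(U)=\min_{v\in U}\big\{g(U\setminus\{v\})+c_v(\mathrm{cl}(U\setminus\{v\}))\big\}.$$
   - Take an ordering of $V\setminus W$ that attains $g(V\setminus W)$. Extend it to $V$ by running the closure process at the start and after each of its vertices.
3. Return the cheapest order found.

**Theorem 3** *Algorithm 1 solves $\alpha t$-ORDER with probability $1-o(1)$ in time $\big(2^{1-\alpha}(1+1/t)^\alpha\big)^n\,\mathrm{poly}(n)$. Consequently, $\gamma(\varepsilon)\le2(3/4)^{\varepsilon/2}$ for $0<\varepsilon\le2$, and $\gamma(\varepsilon)\le1+1/\varepsilon$ for $\varepsilon\ge2$. The latter bound needs only polynomial space.*

**Proof** **Approximation guarantee.** The probability that $\theta_v\ge s_v$ for all $v\in W$ is
$$\binom{T-G+m}{m}\Big/\binom{T+m}{m}=\prod_{j=1}^m\Big(1-\frac G{T+j}\Big)\ge\Big(\frac t{1+t}\Big)^m .$$
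So with probability at least $1-e^{-n}$, this happens in some repetition. Consider that repetition.

Every prefix $S$ of $\pi$ lies in $\mathrm{cl}(S\setminus W)$. Otherwise, let $v$ be the first vertex of $S$ outside this closure. Then $v\in W$ and $c_v(\mathrm{cl}(S\setminus W))\le c_v(\pi_{<v})\le\theta_v$, so $v$ could be added. It follows that $\theta$ is not discarded. It also follows, by evaluating the recurrence along $\pi$, that $g(V\setminus W)\le s(V\setminus W)$.

By Observation 2, the vertices outside $W$ cost $g(V\setminus W)$ in the extended order. The vertices of $W$ cost at most $\theta(W)\le T$. Since $G-s(W)=\sum_{v\in W}\max(-s_v,0)$ and $t\ge1$,
$$T-s(W)\le tG+(G-s(W))+1\le t\sum_{v\in W}|s_v|+1\le\alpha t\Gamma+1 .$$

**Running time.** There are polynomially many guesses, and one repetition takes $2^{n-m}\mathrm{poly}(n)$ time and space. For the two bounds on $\gamma$, take $(\alpha,t)=(\varepsilon'/2,2)$ if $\varepsilon'\le2$, and $(\alpha,t)=(1,\varepsilon')$ if $\varepsilon'\ge1$. Apply Lemma 1 and let $\varepsilon'$ increase to $\varepsilon$. ■

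## 4. An Asymptotically Optimal Algorithm for Small Errors

In this section $0<\varepsilon\le1/300$. We put $h=H(\varepsilon)$ and $\zeta=\sqrt h$, so that $\zeta<1/6$.

The plan is as follows. We show that every prefix of $\pi$ either can be generated quickly or has many vertices outside it that can be moved forward cheaply. As long as the first case holds, we run exact dynamic programming. When the second case occurs, we obtain exponentially many near-optimal paths through the middle of the subset lattice. We then show how to find one of them while visiting only a small fraction of the lattice.

### 4.1. Predictable Prefixes

Let $S$ be a prefix of $\pi$, and let $\lambda\in[-\Gamma-1,\Gamma]$ be an integer. We say that $\lambda$ *explains* a vertex $v$ if

- $v\in S$ and $s_v\le\lambda$, or
- $v\notin S$ and $c_v(S)>\lambda$.

The prefix is *predictable* if some $\lambda$ explains at least $(1/2+\zeta)n$ vertices.

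The procedure $\mathrm{Sample}(\lambda)$ marks the vertices independently. A vertex is marked *in* with probability $1/2-\zeta$, *out* with probability $1/2-\zeta$, and *undecided* with probability $2\zeta$. The undecided vertices get threshold $\lambda$, and the procedure returns the closure of the set of vertices marked in.

**Lemma 4** *If $\lambda$ explains at least $(1/2+\zeta)n$ vertices for a prefix $S$, then $\mathrm{Sample}(\lambda)$ returns $S$ with probability at least $2^{-n}e^{2hn}$.*

**Proof** Call the mark in *correct* for a vertex of $S$, and the mark out *correct* for any other vertex. Suppose that every explained vertex is marked correctly or undecided, and that every other vertex is marked correctly.

The closure process then stays inside $S$, because an undecided $v\notin S$ has $c_v(S)>\lambda$. It also reaches all of $S$. Otherwise the first missing vertex $v$ in $\pi$ would be undecided and would have cost at most $s_v\le\lambda$ at the final set.

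If $x$ vertices are explained, the supposed event has probability
$$(\tfrac12+\zeta)^x(\tfrac12-\zeta)^{n-x}\ge e^{-H(1/2+\zeta)n}\ge2^{-n}e^{2\zeta^2n}.\qquad\blacksquare$$

Let $S_1$ be the prefix of $\pi$ of size $\lceil(1/2+\zeta)n\rceil$.

**Lemma 5** *Let $S_0$ be a prefix that is not predictable. Then $S_0\subsetneq S_1$. Moreover, there are a set $A\subseteq V\setminus S_1$ and integers $p_v\ge c_v(S_0)$, $v\in A$, such that*
$$|A|\ge(\tfrac12-3\zeta)n-1\qquad\text{and}\qquad\sum_{v\in A}\big(|p_v|+|s_v|\big)\le\Gamma .$$

**Proof** The value $\Gamma$ explains all of $S_0$, and the value $-\Gamma-1$ explains all of $V\setminus S_0$. Hence $(1/2-\zeta)n<|S_0|<(1/2+\zeta)n$, and so $S_0\subsetneq S_1$.

Let $x(\lambda)$ be the number of $v\in S_0$ with $s_v\le\lambda$. Let $y(\lambda)$ be the number of $v\in V\setminus S_1$ with $c_v(S_0)\le\lambda$. Since $S_0$ is not predictable,
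$$x(\lambda)+\big(n-|S_1|-y(\lambda)\big)<(\tfrac12+\zeta)n .$$
Thus $y(\lambda)>x(\lambda)-2\zeta n-1$. With $d=\lceil2\zeta n\rceil$, this gives $y(\lambda)\ge x(\lambda)-d$.

Sort $S_0$ as $u_1,u_2,\dots$ by non-decreasing $s_u$. Sort $V\setminus S_1$ as $v_1,v_2,\dots$ by non-decreasing $c_v(S_0)$. For $1\le j\le|S_0|-d$, the choice $\lambda=s_{u_{j+d}}$ gives $y(\lambda)\ge j$. So $v_j$ exists and $c_{v_j}(S_0)\le s_{u_{j+d}}$.

Let $A$ consist of these vertices $v_j$, and put $p_{v_j}=s_{u_{j+d}}$. The vertices $v_j$ and $u_{j+d}$ are all distinct, so the sum in the statement is at most $\sum_{v\in V}|s_v|\le\Gamma$. ■

Moving a set $Z\subseteq A$ to the position just after $S_0$ gives an order of cost at most $s(V)+p(Z)-s(Z)$. We can therefore afford to move a typical $\varepsilon$-fraction of $A$, and there are about $e^{h|A|}$ ways to do so.

### 4.2. Cycles in Bundled Graphs

A random sample of density about $e^{-h|A|}$ in one layer of the lattice meets one of these orders. However, samples in different layers meet different orders, so a search restricted to the samples need not find any path. We solve this by computing an almost balanced flow on the whole lattice. The flow is stored implicitly, and the samples are used only to estimate its imbalance.

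Fix a partition of $V$ into blocks $V_1,\dots,V_k$, where $k$ and all $|V_i|$ are at most $\lceil\sqrt n\rceil$. Call a number *small* if it is $2^{O(\sqrt n\log n)}$. A *bundled graph* is a directed multigraph of the following form.

- There are $J$ layers, indexed modulo $J$, with $2\le J\le n^{O(1)}$. Each layer has its own set of *labels*.
- Layer 0 has a single label $y_0$ and a single node $o=(y_0,\emptyset)$. In any other layer, the nodes are all pairs $(y,R)$ of a label of the layer and a set $R\subseteq V$.
- There is an explicit list of *moves*, whose length is small. A move $(y,y',i,\Pi)$ consists of a label $y$, a label $y'$ of the next layer, a block index $i$, and a non-empty set $\Pi$ of pairs of subsets of $V_i$.
- A move and a *context* $Q\subseteq V\setminus V_i$ define a *bundle*. It has one arc from $(y,Q\cup X)$ to $(y',Q\cup X')$ for each $(X,X')\in\Pi$. The bundle is omitted if one of these ends is not a node. Arcs of different bundles are regarded as distinct.
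- Each arc is *open* or *closed*. This is decided by a test that depends only on its move and its head.

The graph has *sparsity* $(K_1,\dots,K_k)$, for positive integers $K_i$, if every move on block $i$ has the following property. For $(X,X')$ uniform in $\Pi$, each of $X$ and $X'$ is either always empty or uniform on a family of at least $2^{|V_i|}/K_i$ sets.

An *open cycle* is a closed walk from $o$ consisting of $J$ open arcs. A random open cycle is *spread* if, for every $j$, its $j$th arc is uniform in its bundle when conditioned on which bundle that is.

**Lemma 6** *Suppose that a bundled graph has sparsity $(K_1,\dots,K_k)$. There is a randomised algorithm that uses $K_1\cdots K_k\cdot2^{O(\sqrt n\log n)}$ steps and tests and that, if a spread random open cycle exists, finds an open cycle with probability $1-o(1)$.*

**Proof** We first describe a process on the whole graph, ignoring its running time. Afterwards we show how to evaluate the parts we need.

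Let $M=2^{O(n)}$ be $2^n$ times the number of moves, which bounds the number of bundles. Put
$$\eta=\frac1{21J},\qquad N=\Big\lceil\frac{\ln M}{\eta^2}\Big\rceil,\qquad\sigma=\frac{n^2}{\eta^2}.$$

**The process.** Every bundle $B$ starts with weight $w_0(B)=1$. In round $r=0,\dots,N-1$, each arc of $B$ carries flow $w_r(B)/|B|$. Let $\mathrm{in}_r(x)$ and $\mathrm{out}_r(x)$ be the total flow into and out of a node $x$. Put $\psi_r(x)=1$ if $\mathrm{in}_r(x)>\mathrm{out}_r(x)$, and $\psi_r(x)=0$ otherwise. For a uniform arc $a\in B$, define
$$\ell_r(B)=\mathbb E\big[\psi_r(\mathrm{head}(a))+\mathbf 1[a\text{ is closed}]\big]-\mathbb E\big[\psi_r(\mathrm{tail}(a))\big]. \tag{2}$$

For each block $i$, draw $2\sigma K_i$ fresh, independent, uniform subsets of $V_i$. All bundles share these samples. For a fixed bundle, the first term of (2) averages a function of $X'$ alone, and the second averages a function of $X$ alone. If the relevant set is always empty, we compute the term exactly. Otherwise we estimate it by the average over the first $\sigma$ samples that fall in the relevant family, and we abort if there are too few. This gives an estimate $\hat\ell_r(B)\in[-1,2]$, and we put
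$$w_{r+1}(B)=w_r(B)\big(1-\eta\hat\ell_r(B)\big).$$

The function $\psi_r$ depends only on the samples of earlier rounds. By Chernoff's bound, a given family receives too few samples with probability at most $e^{-\sigma/4}$. By Hoeffding's inequality, a given term is off by more than $\eta/2$ with probability at most $2e^{-n^2/8}$. There are only $2^{O(n)}$ terms in all rounds. So with probability $1-o(1)$ we never abort, and $|\hat\ell_r(B)-\ell_r(B)|\le\eta$ for all $r$ and $B$. Assume this from now on.

**Some round is almost balanced.** Let $\Phi_r=\sum_Bw_r(B)$ be the total flow, and let $E_r=\sum_Bw_r(B)\ell_r(B)$. By (2),
$$E_r=\sum_x\max\{\mathrm{in}_r(x)-\mathrm{out}_r(x),0\}+(\text{flow on closed arcs}). \tag{3}$$
The update rule gives $\Phi_{r+1}\le\Phi_r(1-\eta E_r/\Phi_r+\eta^2)$. Hence
$$\ln\Phi_N\le\ln M+N\eta^2-\eta\sum_rE_r/\Phi_r. \tag{4}$$

Let $\mu$ be the distribution of the bundle containing the $j$th arc of the spread cycle, where $j$ is uniform. The arcs of this cycle are open, and the differences of $\psi_r$ along it sum to zero. Since the cycle is spread, $\sum_B\mu(B)\ell_r(B)=0$. Using $\ln(1-x)\ge-x-x^2$ for $|x|\le1/2$, we get
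$$\ln\Phi_N\ge\sum_B\mu(B)\ln w_N(B)\ge-\sum_r\Big(\eta\sum_B\mu(B)\hat\ell_r(B)+4\eta^2\Big)\ge-5N\eta^2 .$$
Together with (4), this shows that some round $r$ has $E_r/\Phi_r\le7\eta=1/(3J)$.

**Following the flow.** Fix such a round and drop the index $r$. Some layer sends out flow at least $\Phi/J$. Going forward from that layer to layer 0, the flow sent out by a layer decreases by at most $E$ in total, by (3). So $\mathrm{out}(o)\ge\Phi/J-E$, which is positive and at least $2E$.

Walk from $o$ for $J$ steps, choosing each outgoing arc with probability proportional to its flow. For the analysis, stop the walk at a node $x\ne o$ with probability $\max\{1-\mathrm{out}(x)/\mathrm{in}(x),0\}$. Stopping can only lower the chance of completing an open cycle.

We claim that the stopped walk uses each arc with probability at most its flow divided by $\mathrm{out}(o)$. This holds for the arcs leaving $o$. If it holds for the arcs entering $x$, then the walk reaches $x$ and continues with probability at most $\min\{\mathrm{in}(x),\mathrm{out}(x)\}/\mathrm{out}(o)$. So it holds for the arcs leaving $x$.

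By the claim and (3), the walk is stopped or uses a closed arc with probability at most $E/\mathrm{out}(o)\le1/2$. We run $n$ walks in every round and thus find an open cycle with probability $1-o(1)$.

**Running time.** The walks take polynomially many steps. A step from a node $(y,R)$ needs the weights of the bundles at that node, and we compute them afresh from the stored samples.

Let $\mathcal X_i$ consist of $\emptyset$, the set $R\cap V_i$, and the samples for block $i$ from all rounds. Call a subset of $V$ *retained* if its intersection with every $V_i$ belongs to $\mathcal X_i$. Two facts hold.

1. Every bundle with an end at a node whose set is retained has a retained context.
2. The estimate $\hat\ell_r$ for a bundle with a retained context uses only nodes whose sets are retained.

Given $w_r$ on all bundles with retained contexts, the first fact lets us compute $\psi_r$ on all nodes with retained sets. The second then lets us compute $w_{r+1}$ on the same bundles. These are exactly the values of the process on the whole graph, and they include all bundles at $(y,R)$.

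The number of retained sets is at most $\prod_i(2+2\sigma NK_i)=K_1\cdots K_k\cdot n^{O(k)}$. The number of moves and the size of a bundle are small. All flows in round $r$ are integer multiples of $1/\big((21J\sigma)^r(4^{\lceil\sqrt n\rceil})!\big)$, so exact arithmetic costs only another small factor. ■

### 4.3. Approximation Algorithm for BNSL

A *pattern* on block $i$ is a non-empty family of the form
$$\{U\cup Z:\ Z\subseteq A',\ |Z|=d,\ p'(Z)=\bar p,\ s'(Z)=\bar s\}.$$
Here $U$ and $A'$ are disjoint subsets of $V_i$, the vectors $p',s'$ on $A'$ have integer entries in $[-\Gamma,\Gamma]$, and $d,\bar p,\bar s$ are integers. Since $\Gamma\le4n^2$, the number of patterns is small. Given $K_i$, a pattern is *wide* if it has at least $2^{|V_i|}/K_i$ members.

**Algorithm 2**

1. For each integer $\lambda\in[-\Gamma-1,\Gamma]$, run $\mathrm{Sample}(\lambda)$ independently $\lceil n2^ne^{-2hn}\rceil$ times. Let $\mathcal E$ consist of $\emptyset$ and all sets obtained from a returned set by adding at most $\varepsilon n+1$ vertices.
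2. Compute two tables by dynamic programming.
   - $\mathrm{pre}(R)$ is the least cost of an ordering of $R$, placed first, all of whose prefixes lie in $\mathcal E$. It is $\infty$ if there is no such ordering, in particular if $R\notin\mathcal E$.
   - For $|R|\ge(1/2+\zeta)n$, $\mathrm{post}(R)$ is the least cost of an ordering of $V\setminus R$ placed after $R$. For smaller sets it is $\infty$.

   If $\mathrm{pre}(V)$ is finite, record the corresponding order.
3. Guess integers $1\le q\le n$ and $|C|\le2\Gamma$. Guess powers of two $1\le K_i\le2^{|V_i|}$ with
$$K_1\cdots K_k\le2^{n+n^{2/3}}e^{-(1/2-3\zeta)hn}. \tag{5}$$
4. Form a bundled graph with $J=2k+q$ layers. The labels of a layer $j\ne0$ are the pairs $(j,z)$ with $z$ an integer and $|z|\le2\Gamma$. The label of layer 0 is $(0,0)$, also written $(J,0)$. From every label $(j-1,z)$ to every label $(j,z')$ there are the following moves, where $R$ denotes the set at the head of an arc.
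   - *Fill*, for $1\le j\le k$. For each wide pattern $\mathcal P$ on block $j$, take $\Pi=\{(\emptyset,X):X\in\mathcal P\}$. An arc is open unless $j=k$ and $\mathrm{pre}(R)>z'$.
   - *Grow*, for $k<j\le k+q$. For each block $i$, each wide pattern $\mathcal P$ on it, and each $v\in V_i$ lying in no member of $\mathcal P$, take $\Pi=\{(X,X\cup\{v\}):X\in\mathcal P\}$. An arc is open if $c_v(R\setminus\{v\})\le z'-z$ and, when $j=k+q$, also $z'+\mathrm{post}(R)\le C$.
   - *Erase*, for $j=k+q+i$ with $1\le i\le k$. For each wide pattern $\mathcal P$ on block $i$, take $\Pi=\{(X,\emptyset):X\in\mathcal P\}$. All arcs are open.
5. Apply Lemma 6. If it finds an open cycle, let $R_0$ and $R_1$ be the sets of the cycle in layers $k$ and $k+q$. Record the order consisting of the ordering for $\mathrm{pre}(R_0)$, the $q$ added vertices, and the ordering for $\mathrm{post}(R_1)$.
6. Return the cheapest recorded order.

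**Theorem 7** *Let $0<\varepsilon\le1/300$ and $h=H(\varepsilon)$. Algorithm 2 solves $\varepsilon$-ORDER with probability $1-o(1)$ in time $\big(2e^{-h/2+3h^{3/2}}\big)^{n+o(n)}$. Consequently, $\gamma(\varepsilon)\le2e^{-h/2+3h^{3/2}}$.*

**Proof** **Approximation guarantee.** By Lemma 4, with probability $1-o(1)$ every predictable prefix of $\pi$ is returned in Step 1. Assume this. If all prefixes are predictable, then $\mathrm{pre}(V)\le s(V)$ and we are done. Otherwise let $S_0$ be the shortest prefix that is not predictable, and take $A$ and $p$ from Lemma 5.

The tests along an open cycle add up to show that the order recorded in Step 5 costs at most $C$. The graph has sparsity $(K_1,\dots,K_k)$ by construction. It therefore suffices to exhibit a guess with $C\le s(V)+\varepsilon\Gamma+n$ for which a spread random open cycle exists.

Put $A_i=A\cap V_i$, $d_i=\lfloor\varepsilon|A_i|\rfloor$ and $\Gamma_i=\sum_{v\in A_i}|p_v-s_v|$. Then $\sum_i\Gamma_i\le\Gamma$. For a uniform $d_i$-subset $Z$ of $A_i$, the expectation of $\sum_{v\in Z}|p_v-s_v|$ is at most $\varepsilon\Gamma_i$. By Markov's inequality, $p(Z)-s(Z)\le\varepsilon\Gamma_i+1$ holds with probability at least $1/(\Gamma+1)$.

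The pair $(p(Z),s(Z))$ takes at most $(2\Gamma+1)^2$ values. So there are integers $\bar p_i,\bar s_i$ with $\bar p_i-\bar s_i\le\varepsilon\Gamma_i+1$ such that
$$\mathcal Z_i=\{Z\subseteq A_i:\ |Z|=d_i,\ p(Z)=\bar p_i,\ s(Z)=\bar s_i\}$$
is non-empty and has at least $e^{h|A_i|}/n^{O(1)}$ members.

Let $K_i$ be the least power of two that is at least $2^{|V_i|}/|\mathcal Z_i|$. Then $\prod_iK_i\le2^ne^{-h|A|}n^{O(k)}$, so (5) holds by Lemma 5. Moreover, $\{U\cup Z:Z\in\mathcal Z_i\}$ is a wide pattern for every $U\subseteq V_i\setminus A_i$. Put
$$\bar p=\sum_i\bar p_i,\qquad\bar s=\sum_i\bar s_i,\qquad q=|S_1\setminus S_0|,\qquad C=s(V)+\bar p-\bar s .$$
Then $|C|\le2\Gamma$ and $C\le s(V)+\varepsilon\Gamma+k$.

Choose $Z_i\in\mathcal Z_i$ uniformly and independently, and let $Z=\bigcup_iZ_i$. Consider the cycle that does the following.

1. It fills the blocks to reach $S_0\cup Z$.
2. It adds the vertices of $S_1\setminus S_0$ in the order $\pi$.
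3. It erases the blocks.

In layers $k,\dots,k+q$ its set is $S\cup Z$ for a prefix $S$, and there we use $z=s(S)+\bar p$, which satisfies $|z|\le2\Gamma$. In all other layers we use $z=0$. Since $A\cap S_1=\emptyset$, all the required moves exist.

We check that the cycle is open.

- All proper prefixes of $S_0$ were returned in Step 1, and $|Z|\le\varepsilon n$. So $S_0\cup Z'\in\mathcal E$ for every $Z'\subseteq Z$. Each $v\in Z$ costs at most $p_v$ when placed after $S_0$. Hence $\mathrm{pre}(S_0\cup Z)\le s(S_0)+\bar p$.
- When $v$ is added, $c_v(\pi_{<v}\cup Z)\le s_v=z'-z$.
- Placing the remaining vertices in the order $\pi$ shows that $\mathrm{post}(S_1\cup Z)\le s(V\setminus S_1)-\bar s$. Hence $s(S_1)+\bar p+\mathrm{post}(S_1\cup Z)\le C$.

The sequence of moves does not depend on $Z$. For a move on block $i$, the context is determined by the sets $Z_l$ with $l\ne i$. The arcs of the bundle correspond bijectively to the values of $Z_i$, which is uniform and independent of the context. So the cycle is spread, and Lemma 6 applies.

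**Running time.** A set can be extended by at most $\varepsilon n+1$ vertices in at most $(n+1)e^{hn}$ ways. Hence $\mathcal E$ and the table $\mathrm{pre}$ take time $2^ne^{-hn}\mathrm{poly}(n)$. The table $\mathrm{post}$ has at most $2^ne^{-2hn}$ finite entries.

The numbers of guesses and of moves are small, and each test takes polynomial time. By (5) and Lemma 6, Steps 3–5 take time $2^{n+o(n)}e^{-(1/2-3\zeta)hn}$. This is the dominant term, and $\zeta=\sqrt h$. The bound on $\gamma$ follows from Lemma 1 and continuity in $\varepsilon$. ■

## 5. Optimality of the Trade-Off

Recall that $\beta(\varepsilon)=1+\varepsilon^\varepsilon/(1+\varepsilon)^{1+\varepsilon}$. This function decreases strictly from 2 to 1 on $(0,\infty)$. The next proof transfers the hidden-set argument of Esmer et al. (2022) to structure learning.

**Theorem 8** *Let $\varepsilon>0$. Suppose that a randomised algorithm, given local scores in $\{0,-1\}$, finds with probability at least $2/3$ a DAG $D$ with $|f(D)|\le(1+\varepsilon)|f(D^*)|$. Then it makes $\Omega(\beta(\varepsilon)^n/n)$ queries in the worst case. In particular, $\gamma(\varepsilon)\ge\beta(\varepsilon)$.*

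**Proof** Put $x=\beta(\varepsilon)-1$. Choose $d$ to maximise $\binom ndx^d$, so that $\binom ndx^d\ge\beta(\varepsilon)^n/(n+1)$. Let $m=\lfloor(1+\varepsilon)d\rfloor$. By the binomial theorem, $\binom md\big(\frac1{1+\varepsilon}\big)^d\big(\frac\varepsilon{1+\varepsilon}\big)^{m-d}\le1$. Since $m-d\le\varepsilon d$, this gives $\binom md\le x^{-d}$. Hence
$$\binom nd\Big/\binom md\ge\frac{\beta(\varepsilon)^n}{n+1}. \tag{6}$$
For large $n$, this implies $d\ge1$ and $m<n$.

Let $Y$ be a uniform $d$-subset of $V$. Put $f_v(P)=0$ if $Y\subseteq P$ or $|P|>m$, and put $f_v(P)=-1$ otherwise. These scores are monotone, so a query $(v,S)$ can be answered with $S$ itself. The first $d$ vertices of any topological order have score $-1$. Placing $Y$ first lets all other vertices have score 0. So $f(D^*)=-d$ and $\Delta\le d$.

An acceptable DAG has at most $m$ vertices of score $-1$. In a topological order, one of its first $m+1$ vertices therefore has score 0. This vertex has at most $m$ parents, so its parent set contains $Y$. Thus the first $m$ vertices contain $Y$.

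Fix the random bits of an algorithm that makes at most $q$ queries. Run it on the scores that are 0 exactly when $|P|>m$. Collect the queried sets of size at most $m$, together with the set of the first $m$ vertices in a topological order of the output. If none of these sets contains $Y$, then the algorithm behaves identically on the true scores and fails. Its success probability is therefore at most $(q+1)\binom md/\binom nd$, and (6) completes the proof. ■

We can now prove the main result.

**Theorem 9** *As $\varepsilon\to0$,*
$$\gamma(\varepsilon)=2-H(\varepsilon)+O\big(H(\varepsilon)^{3/2}\big).$$
*Moreover, there is an absolute constant $\kappa$ such that $\gamma(\kappa\varepsilon)\le\beta(\varepsilon)\le\gamma(\varepsilon)$ for all $\varepsilon>0$.*

**Proof** Let $h=H(\varepsilon)$. Theorem 7 gives $\gamma(\varepsilon)\le2-h+O(h^{3/2})$. We have $(1+\varepsilon)\ln(1+\varepsilon)-\varepsilon\ln\varepsilon=h+O(\varepsilon^2)$, so $\beta(\varepsilon)=2-h+O(h^2)$. With Theorem 8, this proves the first claim.

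For the second claim, we need $\gamma(\kappa\varepsilon)\le\beta(\varepsilon)$. There are three ranges.

- Since $H(2\varepsilon)/H(\varepsilon)\to2$, the estimates above give an $\varepsilon_0\in(0,1)$ such that $\gamma(2\varepsilon)\le\beta(\varepsilon)$ for all $\varepsilon\le\varepsilon_0$.
- For $\varepsilon_0\le\varepsilon\le1$, Theorem 3 gives $\gamma(4)\le5/4=\beta(1)\le\beta(\varepsilon)$.
- For $\varepsilon\ge1$, Theorem 3 gives $\gamma(6\varepsilon)\le1+\frac1{6\varepsilon}\le1+\frac1{e(1+\varepsilon)}\le\beta(\varepsilon)$.

As $\gamma$ is non-increasing, $\kappa=\max\{6,4/\varepsilon_0\}$ works. ■

## 6. Conclusion

We have shown that time can be traded for accuracy in Bayesian network structure learning with the scores left as they are. Any fixed relative error permits an exponential speed-up over the $2^n$ dynamic programme. For every base between 1 and 2, our algorithms attain the best possible error up to an absolute constant factor, and this factor tends to 1 as the base tends to 2.

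Two questions remain. We do not know whether $\gamma(\varepsilon)=\beta(\varepsilon)$ for every $\varepsilon$; for large $\varepsilon$, our upper and lower bounds on $\gamma(\varepsilon)-1$ differ by a factor tending to $e$. Also, the lower bound applies to algorithms that access the scores by queries. It does not exclude faster algorithms for short explicit score lists or for a particular scoring function.

## References

S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8:121–164, 2012.

B. Awerbuch and T. Leighton. A simple local-control approximation algorithm for multicommodity flow. In *Symposium on Foundations of Computer Science (FOCS)*, 1993.

M. Bentert, F. V. Fomin, T. Inamdar, and S. Saurabh. Exponential-time approximation (schemes) for vertex-ordering problems. In *Innovations in Theoretical Computer Science (ITCS)*, 2025.

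D. M. Chickering. Learning Bayesian networks is NP-complete. In *Learning from Data*, pages 121–130. Springer, 1996.

B. C. Esmer, A. Kulik, D. Marx, D. Neuen, and R. Sharma. Faster exponential-time approximation algorithms using approximate monotone local search. In *European Symposium on Algorithms (ESA)*, 2022. arXiv:2206.13481.

J. Harviainen, F. Sommer, and M. Sorge. Exact and approximate algorithms for polytree learning. arXiv:2605.03622, 2026.

N. Howgrave-Graham and A. Joux. New generic algorithms for hard knapsacks. In *EUROCRYPT*, 2010.

M. Kundu, P. Parviainen, and S. Saurabh. Time–approximation trade-offs for learning Bayesian networks. In *International Conference on Probabilistic Graphical Models (PGM)*, 2024.

E. L. Lawler. Optimal sequencing of a single machine subject to precedence constraints. *Management Science*, 19(5):544–546, 1973.

J. Nederlof. Finding large set covers faster via the representation method. In *European Symposium on Algorithms (ESA)*, 2016.

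R. Paturi, P. Pudlák, and F. Zane. Satisfiability coding lemma. *Chicago Journal of Theoretical Computer Science*, 1999.

T. Silander and P. Myllymäki. A simple approach for finding the globally optimal Bayesian network structure. In *Conference on Uncertainty in Artificial Intelligence (UAI)*, 2006.

S. Verdú. The exponential distribution in information theory. *Problems of Information Transmission*, 32(1):86–95, 1996.

V. Ziegler. Approximation algorithms for restricted Bayesian network structures. *Information Processing Letters*, 108(2):60–63, 2008.
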